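# How Much Spare Stake Do Reward Pools Need? Tight Bounds for Prediction-Market Settlement with Locked Commitments

Claude

*Autonomous unpublished manuscript*

## Abstract

Stake-backed settlement pays voters to verify disputed prediction markets. In the protocol of Liu, Yang, Zhao, Nayak, and Zhang, each market offers a fixed reward pool that any voter may join, and a batch is admitted when the commitments pass a restaking certificate. We ask how close such pools can come to the cheapest reward rule. We measure this by a *stake margin* $\beta$: the pools may pay only a bounded multiple of the least verification cost of backing every market $\beta$ times over. We keep the certificate and assume known costs, a pure equilibrium in each round taken separately, and commitments that stay locked until all markets are settled.

For $m$ markets and $n>m$ voters, a single batch needs margin $m$. Our main result is that, with any number of rounds, the required margin is
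$$\Theta\big(\min\{\sqrt m,\ \log n/\log\log n\}\big).$$
Below a small multiple of this value, there are instances on which every choice of batches, pools, and equilibria overpays by an arbitrarily large factor. Above a large multiple, a schedule computable in expected polynomial time pays at most twice the benchmark. If every stake is at most $\delta$ times every market's requirement, the margin lies between $2$ and $2+\delta$. Both upper bounds rest on an ordering theorem that also gives a tight Hall-type condition for serial dictatorship with quotas.

## 1 Introduction

A disputed prediction market can be settled by a vote backed by slashable stake. Voters must pay to check the evidence, so the protocol must pay them to take part. Liu et al. [1] do this with a fixed pool for each market, shared in proportion to committed stake. They give a greedy construction for one market and a protected-layer construction for a batch. They describe the second as conservative, and leave open how much could be saved.

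A pool is open to everyone, which limits what the protocol can control. A voter with low costs joins many markets and commits its whole stake to each. The admission certificate then regards that voter as overloaded, however small it is. To dilute it, the protocol may have to attract voters whose costs are very high.

The protocol has one further instrument. It may settle the markets in several rounds, and stake committed in one round is unavailable in the next. These locks can remove the voters that cause overload. They can also remove voters that a later market needs.

This leads to our question: *with the best choice of rounds, pools, and equilibria, how much spare low-cost stake do fixed pools need to compete with an arbitrary reward rule?*

**Stake margins.** Let $\mathrm{OPT}_\beta$ be the least verification cost of commitments that pass the certificate when every stake requirement is multiplied by $\beta$. We call $\beta$ *sufficient* if fixed pools can always settle the original markets for a bounded multiple of $\mathrm{OPT}_\beta$. Table 1 lists the thresholds that we prove.

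**Table 1.** Required margins under the certificate of [1], with known costs, pure equilibria in each round, and no release of committed stake. Stakes are $\delta$-small if none exceeds $\delta$ times any market's requirement, where $0<\delta\le1$.

| Rounds | Stakes | Required margin |
|---|---|---|
| One | Arbitrary, $n>m$ | Exactly $m$ |
| Any number | Arbitrary | $\Theta(\min\{\sqrt m,\log n/\log\log n\})$ |
| Any number | $\delta$-small, all $n$ and $m$ | Between $2$ and $2+\delta$ |
| At most $k\le m$ | $\delta$-small | $\Theta(m/k)$ for a constant cost ratio |

**Contributions.** Under the assumptions of Table 1, we prove the following.

- **A limit on fixed pools.** No schedule has a bounded cost ratio below margin $\Omega(\min\{\sqrt m,\log n/\log\log n\})$. The bound needs no complexity assumption, and it lets the protocol select the equilibria.
- **Matching schedules.** We attain this margin up to a constant factor. For polynomially many voters, this reduces the margin from $m$, which every single-batch construction needs, to $O(\log m/\log\log m)$. For vanishing stakes, the threshold is $2$.
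- **An ordering theorem.** Suppose agents take turns, and agent $j$ takes its $r_j$ favorite remaining acceptable items. If every set $C$ of agents accepts at least $\sum_{j\in C}(2r_j-1)$ items, some order serves everyone. The coefficient cannot be lowered.

## 2 Settlement Model

We first recall the model of [1]. We then define schedules and the benchmark.

### 2.1 Model Primitives

**Voters and markets.** There is a set $V$ of $n$ voters and a set $M$ of $m$ markets. Voter $i$ has stake $\sigma_i>0$ and pays $c_{ij}\ge0$ if it participates in market $j$. Market $j$ has stake requirement $r_j>0$, its manipulation gain divided by its corruption threshold. We write $\sigma(A)$ and $r(C)$ for sums over sets, and $\sigma_{\max}$ for the largest stake. The protocol knows all these quantities.

**Admission.** In round $t$, voter $i$ has available stake $\sigma_i^t$. It commits $w_{ij}\in[0,\sigma_i^t]$ to each market $j$ in the batch $S$. Let $W_j=\sum_iw_{ij}$.

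**Definition 2.1 (Admission certificate [1]).** The commitments *pass the certificate* if

1. $W_j\ge r_j$ for every $j\in S$, and
2. $\sum_{j\in S}r_jw_{ij}/W_j\le\sigma_i^t$ for every voter $i$.

The sum in the second condition is the voter's *load*. Passing the certificate rules out profitable coalitional attacks [1, Theorem 4.5]. If every market has a participant and every participant commits all its available stake, the certificate reduces to
$$\sum_{j\in S:\,w_{ij}>0}\frac{r_j}{W_j}\le1\qquad\text{for every voter } i.\tag{1}$$

**Participation game.** Market $j$ offers a pool $R_j\ge0$. A participant's payoff from that market is $R_jw_{ij}/W_j-c_{ij}$, and a nonparticipant's is zero. Payoffs add across the batch. Hence a profile is an equilibrium exactly when it is an equilibrium in each market.

### 2.2 Schedules

In [1], a round may begin while stake from earlier rounds is locked for review. We consider all ways of settling $M$ before any of this stake is released.

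**Definition 2.2 (Schedule).** A *schedule* is an ordered partition of $M$ into batches $S_1,S_2,\dots$, together with pools and commitments. In every round, the commitments form a pure equilibrium of that round's game and pass the certificate. Available stakes satisfy
$$\sigma_i^1=\sigma_i,\qquad \sigma_i^{t+1}=\max\Big\{0,\ \sigma_i^t-\sum_{j\in S_t}w_{ij}\Big\}.$$
The *expenditure* is $\sum_jR_j$.

A voter's load in a round is at most the stake that the round locks. Thus the commitments of all rounds together pass the certificate for $M$. Also, any pools that provide settlement liveness for $M$ in the sense of [1] yield a one-round schedule (Appendix A.1). Our lower bounds therefore cover the protected-layer construction.

### 2.3 Stake Margin

**Definition 2.3 (Benchmark).** For $\beta\ge1$, let $\mathrm{OPT}_\beta$ be the minimum of $\sum_{i,j:\,w_{ij}>0}c_{ij}$ over commitments to $M$ that pass the certificate with stakes $\sigma_i$ and requirements $\beta r_j$. It is infinite if there are none.

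This is exactly the least equilibrium expenditure of any reward rule for the enlarged batch. No rule can pay less, because voters may abstain. A rule that reimburses precisely the optimal commitments attains it.

**Definition 2.4 (Margin threshold).** A margin $\beta\ge1$ is *sufficient* for a class of instances if there is a finite $K$ such that every instance in the class with $\mathrm{OPT}_\beta<\infty$ has a schedule of expenditure at most $K\cdot\mathrm{OPT}_\beta$. The *threshold* is the infimum of the sufficient margins.

Since $\mathrm{OPT}_\beta$ is nondecreasing in $\beta$, every margin above a sufficient one is sufficient.

## 3 Limits of Fixed-Pool Rewards

We begin with a single batch and then allow any number of rounds. Proofs are in Appendix A.2.

### 3.1 A Single Batch

**Proposition 3.1 (One round).** For every $1\le\beta<m$ and every $K$, there is an instance with $m$ markets and $m+1$ voters in which every one-round schedule spends more than $K\cdot\mathrm{OPT}_\beta$.

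One tiny voter with low costs joins all $m$ markets. By (1), some market must then attract $m$ times its requirement.

### 3.2 Any Number of Rounds

A second round defeats this example, because the first round can lock the tiny voter. A general lower bound must force many markets into one round, and must keep a suitable tiny voter unlocked until then.

**Theorem 3.2 (Main lower bound).** For every integer $\beta\ge1$ and every $K$, there is an instance with at most $7\beta^2$ markets and at most $(6\beta)^{2\beta+1}$ voters in which every schedule spends more than $K\cdot\mathrm{OPT}_\beta$.

**Proof intuition.** There are many small markets, each of which depends on its own *anchor* voter. One large market needs any $2\beta+1$ of the anchors. An anchor commits its whole stake the first time it participates. So each anchor used by the large market must serve its small market in the same round.

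For every set of $2\beta+1$ small markets, we add a tiny *dust* voter that can cheaply verify only those markets. Whichever anchors the protocol chooses, the corresponding dust voter is still available. It joins all of its markets and violates the certificate.

### 3.3 Small Stakes

The anchors are large compared with their own markets. Without such voters, two weaker obstacles remain. For $0<\delta\le1$, call the stakes *$\delta$-small* if $\sigma_{\max}\le\delta\min_jr_j$.

**Theorem 3.3 (Margin two is necessary).** For every $m\ge2$, $1\le\beta<2-1/m$, $\delta$, and $K$, there is an instance with $m$ markets and equal $\delta$-small stakes in which every schedule spends more than $K\cdot\mathrm{OPT}_\beta$.

Each market has almost enough stake among its own specialists. Its pool attracts shared voters first, however, and these run out before the last market is served.

**Proposition 3.4 (Few rounds).** For all integers $m,k,\beta\ge1$ and every $\delta$, there is an instance with $m$ markets, equal $\delta$-small stakes, and costs in $[1,2]$ in which every schedule with at most $k$ rounds spends at least $\frac{m}{2\beta k}\mathrm{OPT}_\beta$.

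Here the cheapest available voter joins every market of each batch.

## 4 Matching Constructions

Our constructions give each market a shortlist of inexpensive voters, order the markets so that no shortlist is exhausted, and turn the order into rounds. Throughout this section, $\mathrm{OPT}_\beta$ is finite. Every participant commits its whole stake, so each voter is either fully *available* or fully *locked*. Proofs are in Appendices A.3–A.7.

### 4.1 Recruiting from a Shortlist

Give market $j$ a recruitment target $\tau_j>0$, and define
$$e_{ij}=c_{ij}\Big(1+\frac{\tau_j}{\sigma_i}\Big),\qquad \eta_{ij}=\frac{c_{ij}}{\sigma_i}.$$
The score $e_{ij}$ is the pool at which voter $i$ breaks even when others commit $\tau_j$. Market $j$'s *list* sorts the voters by increasing $e_{ij}$. Its *rate order*, which is the order used in [1], sorts them by increasing $\eta_{ij}$. Both break ties by index.

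**Lemma 4.1 (Recruitment).** Let $L$ be a prefix of $j$'s list whose available stake is at least $\tau_j$. Take the available voters of $L$ in rate order until their stake reaches $\tau_j$, and call this set $A$. Then participation by exactly $A$ is an equilibrium of market $j$ for some pool $R_j\le\max_{i\in L}e_{ij}$.

We call this *recruiting from $L$*.

**Lemma 4.2 (Shortlists).** Let $0<\kappa<\beta$, and suppose $\tau_j+\min\{\sigma_{\max},\beta r_j\}\le ur_j$ for all $j$. In polynomial time, one can find a prefix $N_j$ of each list such that
$$\sigma\Big(\bigcup_{j\in C}N_j\Big)\ge\kappa\,r(C)\quad\text{for all }C\subseteq M,\qquad \sum_j\max_{i\in N_j}e_{ij}\le\frac{u}{\beta-\kappa}\mathrm{OPT}_\beta .$$

It remains to let every market recruit from within its shortlist $N_j$.

### 4.2 Ordering the Markets

We plan the use of stake with a vector $s$ of *credits*, where $0\le s_i\le\sigma_i$. A voter is *live* if its credit is positive and *dead* otherwise.

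**Scans.** Market $j$ has a quota $Q_j>0$ and a charge $Y_j>0$. Its *scan* visits the live voters of $N_j$ in list order and adds up their stakes $\sigma_i$. The first voter at which the sum reaches $Q_j$ is the *stop voter*. The scan sets the credits of all earlier voters to zero. It reduces the stop voter's credit by $Y_j$, or to zero if less remains. If the sum never reaches $Q_j$, the scan *fails* and sets all credits in $N_j$ to zero.

**Algorithm 1 (Promotion).**

1. Put all markets at level $0$, in any order.
2. Run the scans in the current order, starting from $s=\sigma$. If none fails, return the order.
3. Choose a failing market $j$, and let $h$ be its level. Raise its level to $h+1$ and place it immediately after all other markets of level at least $h+1$. Return to step 2.

**Theorem 4.3 (Ordering guarantee).** Suppose that
$$\sigma\Big(\bigcup_{j\in C}N_j\Big)\ge\sum_{j\in C}(2Q_j+Y_j)\qquad\text{for all }C\subseteq M.$$
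Then Algorithm 1 stops after at most $m(m-1)/2$ promotions.

**Proof intuition.** A promoted market abandons some voters. Later markets may take these and abandon others, so the process is not monotone. In the analysis, we let a promoted market keep a *reserve* of the voters that it found when it last failed. A new reserve replaces the old one and has stake below $Q_j$. With reserves included, credits only decrease. An empty level would then identify a set of markets that violates the hypothesis.

**Corollary 4.4 (Serial dictatorship with quotas).** Let each agent $j$ have a positive integer quota $r_j$ and a strict ranking of its acceptable items. Suppose every set $C$ of agents accepts at least $\sum_{j\in C}(2r_j-1)$ items in total. Then an order can be found in polynomial time in which every agent can take its $r_j$ favorite remaining acceptable items. For each common quota $r$, the statement is false if $2r-1$ is replaced by any smaller constant.

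Given an order without failures, let $L_j\subseteq N_j$ be the prefix of $j$'s list that ends at its stop voter.

### 4.3 Small-Stake Construction

With small stakes, we cut the order into consecutive batches of $b$ markets. Each market recruits $b$ times its requirement from $L_j$.

**Theorem 4.5 (Small stakes).** Suppose the stakes are $\delta$-small. Let $1\le k\le m$, $b=\lceil m/k\rceil$, and $\beta>2b+\delta$. A schedule with at most $k$ rounds and expenditure at most
$$\frac{b+\delta}{\beta-2b-\delta}\,\mathrm{OPT}_\beta$$
can be computed in polynomial time.

For example, settling one market per round costs at most $\mathrm{OPT}_{3+2\delta}$.

### 4.4 Construction for Arbitrary Stakes

Locking a large voter for one small market wastes most of its stake. We therefore let small markets wait in a *queue* for that voter.

Fix an even integer $q\ge2$. Set $\tau_j=2r_j$ and $Q_j=Y_j=qr_j$. Compute shortlists with $\kappa=3q$, and order the markets by Algorithm 1. Each voter $v$ has a queue $\Gamma_v$, initially empty. To *flush* $v$ is to settle its queue, if nonempty, in one round. Market $j$ recruits from $L_j$ unless stated otherwise.

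Process the markets in order, updating credits by their scans. On market $j$'s turn, let $v$ be its stop voter. Let $U$ be the set of voters of $L_j$ that are live before the scan.

*1. Large stop voter, $\sigma_v\ge qr_j$.* Flush each voter in $U\setminus\{v\}$. If $L_j\setminus\{v\}$ still has available stake at least $2r_j$, settle $j$ alone, recruiting from that prefix. Otherwise, add $j$ to $\Gamma_v$. Finally, flush $v$ if the scan leaves it dead.

*2. Small stop voter, $\sigma_v<qr_j$.* Choose a set $Z\subseteq U$ to keep. Flush each voter in $U\setminus Z$. Then settle $j$ and all queues of $Z$ together in one round.

After the last turn, flush every remaining queue.

**Theorem 4.6 (Arbitrary stakes).** Let $q\ge2$ be even, and suppose that either

- (a) $q^2\ge4m$, or
- (b) $q>8$ and $(q/8)^{q/2}\ge2n$.

For every $\beta>3q$, the sets $Z$ can be chosen so that the construction is a schedule with expenditure at most
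$$\frac{\beta+2}{\beta-3q}\,\mathrm{OPT}_\beta .$$
It can be computed in expected polynomial time. For $\beta=7q$, the expenditure is at most $2\,\mathrm{OPT}_\beta$.

**Proof intuition.** The only difficult round is the joint round in step 2. Market $j$ contributes at most $1/2$ to the sum in (1), and each queue contributes at most $1/q$. So no voter may take part in more than $q/2$ of the queues.

Under (a), we keep only the $q/2$ largest voters with nonempty queues, along with the voters whose queues are empty. Under (b), we keep each voter with probability $8/q$. A voter that would join many queues then survives only if all of them are kept, since flushing any one of them locks it.

**Corollary 4.7 (Thresholds).**

1. For instances with at most $n$ voters and at most $m$ markets, where $n\ge16$, the threshold is $\Theta(\min\{\sqrt m,\log n/\log\log n\})$.
2. If $n>m$ and only one round is allowed, the threshold for that class is $m$.
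3. For the class of all instances with $\delta$-small stakes, the threshold lies in $[2,2+\delta]$.

## 5 Discussion

**Avoiding the lower bound.** Theorem 3.2 concerns the certificate of [1], in which every commitment carries voting weight. Suppose instead that the protocol may give a commitment zero weight while still paying and locking it. In Section 4.4, take $q=2$ and $Z=U$, and count only the stop voter in each queued market. The sum in (1) for a joint round is then at most $1/2+1/2$. Every margin above $6$ becomes sufficient. Thus a change to the admission rule achieves what no choice of pools and rounds can.

**Locks and voter behavior.** We lock the committed stake and release nothing during the schedule. Locking only a voter's load would give a different model. As in [1], voters consider one round's payoffs at a time. Our constructions provide one passing equilibrium per round, as the greedy construction of [1] does. They do not have the protected layer's additional robustness to arbitrary commitments by outsiders.

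**Worst-case instances.** The unbounded ratios use very unequal verification costs. They limit general guarantees and do not contradict the modest rewards that [1] finds on historical data.

## 6 Related Work

**Settlement and restaking.** The closest work is [1], from which we take the game, the certificate, and the rate order. It proves that finding a passing equilibrium for a given pool is NP-hard and that admission couples the markets. It does not compare batch expenditure with an optimum or use rounds to reduce it. Lemma 4.1 is a variant of its greedy construction.

The certificate descends from the EigenLayer condition [2], studied by Durvasula and Roughgarden [3] and extended to partial commitments by Bar-Zur and Eyal [4]. The latter also design rewards, in a model without validator costs. Mamageishvili and Sudakov [5] bound the extra stake needed to separate a secure restaking graph into independent protocols. That quantity involves no participation game.

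**Resource augmentation.** Comparing an equilibrium with an optimum that serves more demand follows Roughgarden and Tardos [6]. Caragiannis et al. [7] show that serial dictatorship has ratio $g/(g-2)$ when capacities are multiplied by an integer $g\ge3$. Their agents have unit demands and metric costs. We allow arbitrary demands and costs, but must choose the order. Lemma 4.2 uses the filtering idea of Lin and Vitter [8].

**Serial dictatorship.** The unit-quota case of Corollary 4.4 is classical, since every Pareto-optimal matching arises from a serial dictatorship [9]. Hosseini and Larson [10] study the incentive properties of serial dictatorships with quotas. Eden, Feige, and Feldman [11] choose an order against adversarial greedy choices, and also consider moving unmatched vertices forward. Our use of levels is modeled on push–relabel algorithms [12]. We know of no earlier form of Corollary 4.4 for larger quotas.

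## 7 Conclusions

We determined how much spare stake fixed pools need under the admission certificate, locked commitments, and round-by-round equilibria. Additional rounds reduce the margin from $m$ to $\Theta(\min\{\sqrt m,\log n/\log\log n\})$, and to $2$ for vanishing stakes. Further improvement requires changing the reward rule, the admission rule, or the way stake is locked.

## A Omitted Proofs

### A.1 Equilibrium Facts

Every market $j$ of a schedule has the following properties.

- **(E1)** A participant $i$ has $R_j\ge c_{ij}W_j/w_{ij}\ge c_{ij}$, because it could leave.
- **(E2)** A nonparticipant $i$ with available stake $x>0$ has $R_jx/(W_j+x)\le c_{ij}$, because it could enter.
- **(E3)** If $R_j>0$ and there are at least two participants, each commits all its available stake, because its reward is strictly increasing in its commitment.

**From liveness to a schedule.** Liveness in [1, Definition 5.3] designates a set of voters and their commitments. For all commitments of the other voters, the designated commitments must be best responses and the certificate must hold.

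Fix the designated commitments. In each market, visit the other voters in rate order, and add a voter at full stake if its entry has nonnegative payoff. The last voter added has nonnegative payoff at the final total. So do the earlier ones, whose rates are no larger. A skipped voter still cannot gain by entering, since the total has only grown. The result is an equilibrium that passes the certificate.

### A.2 Proofs of the Lower Bounds

All costs below are positive, so all pools are positive by (E1). In the first three proofs, every unspecified cost equals $H$. We bound $\mathrm{OPT}_\beta$ independently of $H$ and show that no schedule of the stated kind spends less than $H$. Taking $H$ large then proves the claim. By (E1), a schedule that spends less than $H$ uses no voter–market pair of cost $H$.

**Proof of Proposition 3.1.** Let $r_j=1$ for all $j$. Voter $a_j$ has stake $\beta$ and cost $1$ in market $j$. A further voter $d$ has stake $0<\varepsilon<\min\{1,m-\beta\}$ and cost $\varepsilon/(2\beta)$ in every market. Assigning each $a_j$ to its market gives $\mathrm{OPT}_\beta\le m$.

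Suppose one round spends less than $H$. Since $\varepsilon<1$, voter $a_j$ participates in $j$, and (E1) gives $R_j\ge W_j/\beta$. If $d$ stayed out of $j$, entering would earn at least
$$\frac{\varepsilon}{\beta}\cdot\frac{W_j}{W_j+\varepsilon}>\frac{\varepsilon}{2\beta},$$
contrary to (E2). By (E3), $d$ commits $\varepsilon$ to every market. Its load is at least $m\varepsilon/(\beta+\varepsilon)>\varepsilon$, a contradiction. ∎

**Proof of Theorem 3.2.** Put $g=2\beta+1$ and $N=2\beta g$. Market $0$ has requirement $g$. Markets $1,\dots,N$ have requirement $1/(2\beta)$. There are two kinds of voters.

- For $1\le j\le N$, anchor $a_j$ has stake $1$ and cost $1$ in markets $0$ and $j$.
- For each $T\subseteq\{1,\dots,N\}$ with $|T|\in\{1,g\}$, dust voter $d_T$ has stake $\varepsilon$ and cost $\varepsilon/2$ in the markets of $T$.

Choose $\varepsilon>0$ so that the total dust stake $D$ is less than $1/(2\beta)$. There are $N+1\le7\beta^2$ markets. The number of voters is
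$$2N+\binom Ng\le2N+(2e\beta)^g\le(6\beta)^g .$$

Let each anchor commit $1/2$ to each of its two markets. Every market receives exactly $\beta$ times its requirement, and every anchor has load $1$ under the enlarged requirements. Hence $\mathrm{OPT}_\beta\le2N$.

Now suppose a schedule spends less than $H$.

*Small markets.* Fix $j\ge1$. Since $D<r_j$, anchor $a_j$ participates in $j$, and (E1) gives $R_j\ge W_j$. Also $W_j\ge r_j>\varepsilon$, so
$$R_j\frac{\varepsilon}{W_j+\varepsilon}>\frac\varepsilon2 .$$
By (E2), every $d_T$ with $j\in T$ whose whole stake is available participates in $j$. This includes $d_{\{j\}}$, which participates nowhere else. Market $j$ thus has at least two participants. By (E3), all its participants commit all their available stake. In particular, $a_j$ has none after the round of $j$.

*The large market.* Only anchors participate in market $0$, so at least $g$ of them do. Let $T$ consist of the indices of $g$ such anchors. By (E3), these anchors have no stake after this round.

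A market $j\in T$ cannot be settled later, since it needs $a_j$. It cannot be settled earlier, since $a_j$ would then be unavailable for market $0$. All markets of $T$ are therefore settled in this round.

*Overload.* Voter $d_T$ participates only in markets of $T$, so its whole stake is available in this round. It therefore commits $\varepsilon$ to each of them. Each has $W_j\le1+D$. The load of $d_T$ is at least
$$\frac{g}{2\beta}\cdot\frac{\varepsilon}{1+D}=\varepsilon\cdot\frac{1+1/(2\beta)}{1+D}>\varepsilon,$$
a contradiction. ∎

**Proof of Theorem 3.3.** All stakes are $1$ and all requirements are $r$. Choose $r$ to be a multiple of $m$ with $r\ge1/\delta$ and $2r-r/m-1\ge\beta r$. There are $(m-1)r$ shared voters, with cost $1/2$ in every market. Each market also has $r-1$ specialists, with cost $1$ there.

Give each market its specialists and an equal share of the shared voters. These disjoint sets have size $2r-r/m-1$, so $\mathrm{OPT}_\beta\le2mr$.

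Suppose a schedule spends less than $H$. Since $r\ge2$, (E3) shows that all commitments and available stakes are $0$ or $1$. If a specialist participates in $j$, then $R_j\ge W_j\ge2$, so $R_j/(W_j+1)>1/2$. By (E2), all available shared voters then participate in $j$. Every market needs a shared voter, so specialists can participate only in the last round.

In an earlier round with batch $S$, the loads sum to $r|S|$. Thus at least $r|S|$ shared voters participate and are locked. If the last round has $b$ markets, the number $y$ of shared voters available in it satisfies
$$1\le y\le(m-1)r-(m-b)r=(b-1)r .$$

Each market of the last round has either no specialist or all $y$ shared voters. So shared voters hold at least a fraction $y/(y+r-1)$ of its commitment. Summing their loads gives
$$\frac{bry}{y+r-1}\le y .$$
Hence $y\ge(b-1)r+1$, a contradiction. ∎

**Proof of Proposition 3.4.** Let all requirements equal an integer $r>\max\{2\beta m,1/\delta\}$. Take $n=\beta mr$ voters of stake $1$. Voter $i$ has cost $c_i=1+i/n$ in every market. Disjoint sets of $\beta r$ voters give $\mathrm{OPT}_\beta\le2\beta mr$.

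By (E3), all commitments and available stakes are $0$ or $1$. In a round with batch $S$, let $o$ be the available voter of least index. Suppose $o$ stays out of some $j\in S$. Then some participant $a$ has index at least $o+r$. By (E1) and (E2), $c_aW_j\le R_j\le c_o(W_j+1)$. Therefore
$$\frac rn\le c_a-c_o\le\frac{c_o}{W_j}\le\frac2r,$$
which contradicts $r>2\beta m$.

So $o$ joins every market of $S$, and (1) gives $\sum_{j\in S}r/W_j\le1$. By (E1) and Cauchy–Schwarz,
$$\sum_{j\in S}R_j\ge\sum_{j\in S}W_j\ge r|S|^2.$$
Summing over at most $k$ rounds gives expenditure at least $rm^2/k\ge\frac m{2\beta k}\mathrm{OPT}_\beta$. ∎

### A.3 Proofs for Recruitment and Shortlists

**Proof of Lemma 4.1.** Let $\ell$ be the last voter taken. Put $W=\sigma(A)$ and $R_j=\eta_{\ell j}W$. Since $\tau_j\le W<\tau_j+\sigma_\ell$, we have $R_j\le e_{\ell j}$.

A voter's reward is nondecreasing in its commitment, so it suffices to compare full commitment with abstention.

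- A voter $i\in A$ earns $\eta_{\ell j}\sigma_i\ge c_{ij}$.
- An available voter $i\in L\setminus A$ would earn at most $\eta_{\ell j}\sigma_i\le c_{ij}$.
- An available voter $i\notin L$ has $e_{ij}\ge e_{\ell j}\ge R_j$. It would earn at most $e_{ij}\sigma_i/(\tau_j+\sigma_i)=c_{ij}$. ∎

**Proof of Lemma 4.2.** Solve the transportation problem
$$\min\sum_{i,j}\frac{e_{ij}x_{ij}}{r_j}\quad\text{subject to}\quad\sum_ix_{ij}=\beta r_j,\quad\sum_jx_{ij}\le\sigma_i,\quad x\ge0 .$$
A profile $w$ attaining $\mathrm{OPT}_\beta$ gives the feasible point $x_{ij}=\beta r_jw_{ij}/W_j$, which has the same support. Since $x_{ij}\le\min\{\sigma_i,\beta r_j\}$,
$$e_{ij}x_{ij}=c_{ij}\Big(x_{ij}+\tau_j\frac{x_{ij}}{\sigma_i}\Big)\le c_{ij}\,ur_j .$$
The optimal value is therefore at most $u\cdot\mathrm{OPT}_\beta$.

For an optimal $x$, let $N_j$ be the shortest prefix of $j$'s list with $\sum_{i\in N_j}x_{ij}\ge\kappa r_j$. The capacity constraints give the first claim.

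Let $E_j$ be the score of the last voter of $N_j$. This voter and those after it carry at least $(\beta-\kappa)r_j$ of market $j$'s assignment, and their scores are at least $E_j$. Hence $(\beta-\kappa)E_j\le\sum_ie_{ij}x_{ij}/r_j$. Summing over $j$ gives the second claim. ∎

### A.4 Proof of the Ordering Guarantee

**Proof of Theorem 4.3.** Let $F_j(s)$ be the credit vector after $j$'s scan. Inequalities between vectors are coordinatewise. Clearly $F_j(s)\le s$. A scan removes less than $Q_j+Y_j$ credit in total, and a failing scan removes less than $Q_j$.

*Scans are monotone.* Let $s\le s'$. Every voter live in $s$ is live in $s'$. If the scan of $s$ fails, it zeroes all of $N_j$, and $F_j(s)\le F_j(s')$ follows. Otherwise both scans succeed, and the scan of $s$ stops no earlier than that of $s'$. If they stop at the same voter, they apply the same monotone operations. If the scan of $s$ stops later, it zeroes every coordinate that the other scan changes. In all cases $F_j(s)\le F_j(s')$.

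*The shadow run.* Give each market a reserve $P_j\subseteq N_j$, initially empty. When $j$ is promoted, replace $P_j$ by the set of voters of $N_j$ that were live just before its failing scan. Thus $\sigma(P_j)<Q_j$.

Let $G_j$ apply $F_j$ and then zero the credits in $P_j$. This map is monotone, satisfies $G_j(s)\le F_j(s)$, and removes less than $2Q_j+Y_j$ credit. The *shadow run* applies the maps $G_j$ in the current order, starting from $\sigma$. At every position, its credits are at most those of the actual run.

The order is always sorted by nonincreasing level. Let $z^h$ be the shadow vector after all markets of level at least $h$, with $z^h=\sigma$ if there are none.

*Claim.* No promotion increases any $z^{h'}$. Moreover, when $j$ is promoted from level $h$, the vector $z^h$ vanishes on $N_j$ both just before and just after the promotion.

To prove this, write the old order as $A,B,j,B'$, where $A$ consists of the markets of level at least $h+1$. The new order is $A,j,B,B'$. Let $x$ be the old shadow vector just before $j$, and let $P$ be the new reserve.

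Since $x$ is at most the actual vector at that position, it vanishes on $N_j\setminus P$. So $j$ also fails in the old shadow run. Its old reserve lies in $N_j$. The old shadow vector after $j$ is therefore the vector $\bar x$ obtained from $x$ by zeroing $N_j$.

Let $x'$ be the new shadow vector after $A,j,B$. Inserting $j$'s map before $B$ can only lower the result, so $x'\le x$. Also $x'$ vanishes on $P$, because the new map of $j$ zeroes it. Hence $x'\le\bar x$.

The maps of $B'$ are unchanged and monotone. Thus $z^{h'}$ does not increase for $h'\le h$, and $z^h$ vanishes on $N_j$ in both runs. The vector $z^{h+1}$ undergoes one additional map, and those of higher levels are unchanged. This proves the claim.

It follows that, at all times, $z^h$ vanishes on $N_l$ for every market $l$ of level greater than $h$. Indeed, $l$ was once promoted from level $h$.

*Termination.* Suppose the market $j$ chosen in step 3 is the only market at its level $h$. Let $C$ be the set of markets of level at least $h$. Just before the promotion, $z^h$ vanishes on $\bigcup_{l\in C}N_l$. Market $j$ fails in the shadow run and $P_j\subseteq N_j$, so its map removes less than $Q_j$. Therefore
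$$\sigma\Big(\bigcup_{l\in C}N_l\Big)<Q_j+\sum_{l\in C\setminus\{j\}}(2Q_l+Y_l),\tag{2}$$
contrary to the hypothesis.

So no promotion empties a level, and the occupied levels are always consecutive from $0$. The sum of the markets' levels is at most $m(m-1)/2$. This sum equals the number of promotions. ∎

**Proof of Corollary 4.4.** Take unit stakes, $Q_j=r_j$, and $Y_j=1$, with the agents' rankings as lists. A successful scan takes the $r_j$ favorite remaining items, and a reserve has at most $r_j-1$ items. The argument for (2) now gives
$$\Big|\bigcup_{l\in C}N_l\Big|\le(r_j-1)+\sum_{l\in C\setminus\{j\}}(2r_l-1),$$
which again contradicts the hypothesis.

For tightness, take $m$ agents of quota $r$. Each ranks $(m-1)r$ shared items above $r-1$ private items. The last agent fails in every order. Yet every nonempty set $C$ accepts $(m-1)r+(r-1)|C|\ge(2r-1-r/m)|C|$ items, and $m$ can be arbitrarily large. ∎

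### A.5 Proof of the Small-Stake Guarantee

**Proof of Theorem 4.5.** Set $\tau_j=Q_j=br_j$ and $Y_j=\sigma_{\max}$. Apply Lemma 4.2 with $\kappa=2b+\delta$ and $u=b+\delta$. Since $2Q_j+Y_j\le\kappa r_j$, Theorem 4.3 gives an order without failures. After $j$'s scan, every voter of $L_j$ is dead.

Cut the order into $\lceil m/b\rceil\le k$ consecutive batches of at most $b$ markets. We show by induction that every voter live before the scans of a batch is available for that batch.

Assume this holds for the current batch. Each of its markets $j$ then has available stake at least $br_j$ in $L_j$, and can recruit from $L_j$. We obtain $r_j/W_j\le1/b$, so (1) holds. The round locks only voters in these prefixes, all of which are dead after the batch's scans. This completes the induction.

Lemmas 4.1 and 4.2 give the expenditure bound. ∎

### A.6 Proof of the Guarantee for Arbitrary Stakes

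**Proof of Theorem 4.6.** Apply Lemma 4.2 with $\kappa=3q$ and $u=\beta+2$. Since $2Q_j+Y_j=\kappa r_j$, Theorem 4.3 applies. Every market recruits from a prefix of its shortlist, so the expenditure bound follows once we show that the rounds are valid.

We maintain three properties between turns.

- **(I1)** Every live voter is available, and every dead voter has an empty queue.
- **(I2)** If $l\in\Gamma_v$, then $v$ is the stop voter of $l$ and $\sigma_v\ge qr_l$. Moreover, all voters of $L_l\setminus\{v\}$ are dead, and their available stake is less than $2r_l$.
- **(I3)** $q\,r(\Gamma_v)\le\sigma_v-s_v$ for every $v$.

They hold initially.

*Queued markets.* For $l\in\Gamma_v$, let $A_l$ consist of $v$ and the voters of $L_l$ that precede $v$ in $l$'s rate order. Suppose $v$ is available. By (I2), the other voters of $L_l$ cannot reach the target $2r_l$, whereas $v$ reaches it alone. Recruitment therefore selects exactly the available voters of $A_l$, and $W_l\ge\sigma_v$. The whole queue contributes at most
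$$\sum_{l\in\Gamma_v}\frac{r_l}{W_l}\le\frac{r(\Gamma_v)}{\sigma_v}\tag{3}$$
to any voter's sum in (1).

For a queue present at the start of a turn, this is at most $1/q$ by (I3). Flushing such a queue is thus a valid round. It locks only its owner and voters that were already dead. In particular, it leaves every other voter of $U$ available.

*Large stop voter.* The flushes of $U\setminus\{v\}$ are valid and leave $v$ available. If $j$ is then settled alone, it has $W_j\ge2r_j$ and locks only voters of $L_j\setminus\{v\}$. If it is queued, it satisfies (I2).

If $v$ stays live, its credit falls by exactly $qr_j$, which preserves (I3). If $v$ dies, its queue satisfies $q\,r(\Gamma_v)\le\sigma_v+qr_j\le2\sigma_v$. The bound (3) is then at most $2/q\le1$, so the final flush is valid.

Every voter locked in this turn is dead after the scan, and every voter that dies has its queue emptied. Thus (I1) is preserved. Earlier queue entries keep (I2), since credits and availability only decrease.

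*Small stop voter.* The scan leaves all of $U$ dead, and $\sigma(U)\ge qr_j$. For every voter $i$, define
$$D(i)=\{z\in U:\ i\in A_l\text{ for some }l\in\Gamma_z\}.$$
Call $Z\subseteq U$ *good* if $\sigma(Z)\ge2r_j$ and every voter $i$ with $D(i)\subseteq Z$ has $|D(i)|\le q/2$.

Suppose $Z$ is good. After the flushes of $U\setminus Z$, all voters of $Z$ are available. So $j$ can recruit from $L_j$, with $W_j\ge2r_j$, and every market queued at $Z$ can recruit as above.

If $D(i)$ contains a voter $z\notin Z$, then $i$ was either locked before the flush of $z$ or participated in it. Thus every voter $i$ still available has $D(i)\subseteq Z$. By (3), its sum in (1) for the joint round is at most
$$\frac12+\frac{|D(i)|}q\le1 .$$
The joint round is valid. All queues of $U$ are now empty, and all newly locked voters are dead. Properties (I1)–(I3) are preserved.

*A good set under (a).* At most $m$ voters of $U$ have nonempty queues. Keep the $q/2$ of them with the largest stakes, or all of them if there are fewer. Also keep all voters of $U$ with empty queues. Then
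$$\sigma(Z)\ge\min\Big\{1,\frac q{2m}\Big\}\,qr_j\ge2r_j .$$
Each $D(i)$ contains only voters with nonempty queues, so $Z$ is good.

*A good set under (b).* If some voter of $U$ has stake at least $2r_j$, that voter alone is a good set. Otherwise, keep each voter independently with probability $p=8/q$.

The kept stake has mean $\mu\ge8r_j$ and variance at most $2r_j\mu$. Chebyshev's inequality gives
$$\Pr[\sigma(Z)<2r_j]\le\frac{2r_j\mu}{(3\mu/4)^2}\le\frac49 .$$
The sets $D(i)$ are fixed before the sampling. The probability that some voter with $|D(i)|>q/2$ has $D(i)\subseteq Z$ is at most $np^{q/2}\le1/2$. Hence $Z$ is good with probability at least $1/18$. Goodness can be checked in polynomial time, so we resample until it holds.

*Remaining queues.* After the last turn, every owner of a nonempty queue is live and hence available. Each flush is valid and locks no other owner. Every market is therefore settled exactly once.

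Finally, $(7q+2)/(4q)\le2$ for $q\ge2$. ∎

### A.7 Proof of the Thresholds

**Proof of Corollary 4.7.** For part 1, condition (a) of Theorem 4.6 holds for $q=2\lceil\sqrt m\,\rceil$, and condition (b) holds for some even $q=O(\log n/\log\log n)$. The threshold is at most three times the smaller value.

Conversely, Theorem 3.2 rules out every integer $\beta$ with $7\beta^2\le m$ and $(6\beta)^{2\beta+1}\le n$. The largest such integer is $\Omega(\min\{\sqrt m,\log n/\log\log n\})$. If there is none, this minimum is bounded by an absolute constant, and the threshold is at least $1$ by definition.

For part 2, Proposition 3.1 gives the lower bound. For $\beta>m$, apply Lemma 4.2 with $\tau_j=mr_j$, $\kappa=m$, and $u=\beta+m$. Let all markets recruit from their shortlists in one round. Then $r_j/W_j\le1/m$, so (1) holds. The expenditure is at most $\frac{\beta+m}{\beta-m}\mathrm{OPT}_\beta$.

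Part 3 follows from Theorem 3.3 as $m$ grows, and from Theorem 4.5 with $k=m$. ∎

The last row of Table 1 follows from Proposition 3.4 and from Theorem 4.5 with $\beta=3\lceil m/k\rceil+2\delta$.
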